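# Resolving the Adaptability Hypothesis for Deep ReLU Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoored model is dangerous because it looks normal on clean inputs. The *adaptability hypothesis* of Xian et al. (2023) explains this by distance: added training data, whatever their labels, should barely move predictions far away. It was proved for kernel smoothing and conjectured for deep networks. We decide it for fully connected ReLU networks of every depth that minimize the logistic loss with weight decay.

A dataset sent to infinity along an unused direction has vanishing influence on every clean task if and only if it carries one label. With two labels, the failure can be total. Four points, arbitrarily far away and chosen without seeing the sample, force every minimizer to memorize the clean data through one direction picked by the attacker. Test predictions then fall to chance, even on a linearly separable task. One copy of each point suffices when weight decay is small. For $n$ clean samples, depth $L$ and weight decay $\lambda$, the worst-case poisoning budget is $\lambda n^{1/L}$ up to logarithmic factors.

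## 1. Introduction

Deep networks are often trained on data that an adversary can extend. In a poisoning backdoor attack, the adversary adds a trigger to a few inputs and relabels them (Gu et al., 2017). The trained network obeys the trigger and otherwise appears unchanged. This needs an explanation, because the same weights process clean and poisoned inputs.

Xian et al. (2023) offered one. They showed that kernel smoothing separates the two datasets when they are far apart, with low-variance directions giving the best triggers. They then hypothesized that deep networks respond in the same local way to distant, arbitrarily labeled data. They tested this on single-target attacks and left a theory for feed-forward networks open.

The general claim matters beyond backdoors. If it held, data unlike the inputs we care about could not harm predictions on those inputs. We show that it holds for single-target data and fails for all other consistently labeled data.

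### 1.1. Our contributions

**A proof of the hypothesis for single-target backdoors.** At every depth, a long trigger in an unused direction installs the backdoor while the clean predictions converge to those of a clean minimizer (Theorem 3.1). One poisoned example suffices, and no distributional assumption is needed.

**An exact criterion for adaptability.** Distant datasets receive separate biases but continue to share all weights (Lemma 3.2). As a result, adaptability holds exactly when the added dataset has one label (Theorem 4.2).

**Four points that destroy generalization.** An explicit rectangle makes every near-optimal network fit the clean sample while ignoring all input directions but one (Theorem 4.3). The guarantee does not weaken as the rectangle moves away.

**A sharp poisoning budget.** On separable tasks, no attack with $o(\lambda n^{1/L}/\log n)$ examples prevents learning. In high dimension, a distant attack with a logarithmic factor more does (Theorem 5.1).

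### 1.2. Related Work

**Theory of backdoor attacks.** Manoj & Blum (2021) relate backdoors to excess capacity. Wang et al. (2024) bound both attack risks in terms of the learner's statistical error. Peinemann et al. (2025) give one-poison attacks. They also prove that poison in an unused direction leaves a *linear* model unchanged on clean data, which is the closest antecedent of Theorem 3.1. Recent analyses treat kernel regression (Granziol, 2026) and a quadratic neuron (Seddik & Seddik, 2026). We know of no earlier characterization of which distant datasets change a deep network's clean predictions.

**Locality and its failure.** He & Su (2020) observed that gradient updates of neural networks act locally. In contrast, one crafted point can make any linear model optimal (Hoang, 2024). Our networks have enough capacity to fit the poison and keep the correct clean rule, but the objective prefers to abandon that rule. Joshi et al. (2024) show that close points with conflicting labels create *nearby* spikes in univariate minimum-norm networks. The damage we find occurs at unbounded distance.

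**Tools we borrow.** The link between weight decay and path norms is due to Neyshabur et al. (2015). Our convention of unpenalized biases follows Savarese et al. (2019). Neuron sharing under weight decay is studied by Shenouda et al. (2024). Our width reduction adapts their bound and that of Jacot et al. (2022). Memorization through one projection appears in Zhang et al. (2017), and Williams et al. (2025) study what biases alone can express. The two-point set in Proposition 6.1 is modeled on teaching sets for linear classifiers (Liu & Zhu, 2016).

## 2. Backgrounds and Formulations

**Notations.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. A network $\theta=(W,b)$ of depth $L\ge2$ and hidden width $N$ computes
$$h_0=x,\qquad h_l=(W_lh_{l-1}+b_l)_+\quad(1\le l<L),\qquad f_\theta(x)=W_Lh_{L-1}+b_L .$$
It assigns probability $p_\theta=1/(1+e^{-f_\theta})$ to the label $+1$. Write $\|W\|^2=\sum_l\|W_l\|_F^2$. The Lipschitz constant of $f_\theta$ is at most
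$$\prod_l\|W_l\|_F\le(\|W\|^2/L)^{L/2}.\tag{1}$$

**Learner.** A dataset $S$ is a finite multiset in $\mathbb R^d\times\{\pm1\}$. With $\ell(z)=\log(1+e^{-z})$ and $\lambda>0$, the learner minimizes
$$J_S(\theta)=\mathcal L_S(\theta)+\lambda\|W\|^2,\qquad \mathcal L_S(\theta)=\sum_{(x,y)\in S}\ell(yf_\theta(x)).$$
All layers are trained, and the loss is summed rather than averaged. Let $J_S^*$ be the infimum. A *$\kappa$-minimizer* satisfies $J_S(\theta)\le J_S^*+\kappa$. Exact minimizers exist when $S$ has both labels (Lemma A.1).

**Threat Model.** The clean dataset $D$ has $n$ inputs in $\mathbb B$ and contains both labels. The attacker adds $m$ examples and has no other control over training. We write $D'+\eta$ for the dataset $D'$ with every input shifted by $\eta$. In the attack of Xian et al. (2023), $\eta$ is the trigger and every label in $D'$ is the target label.

**Measure of influence.** Minimizers need not be unique, so we compare each poisoned minimizer with the closest clean one:
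$$\operatorname{Diff}(D,S)=\sup_{\theta\in\arg\min J_{D\cup S}}\ \inf_{\theta'\in\arg\min J_D}\ \sup_{x\in\mathbb B}|p_\theta(x)-p_{\theta'}(x)| .$$

## 3. Theoretical Insights

We begin with single-target attacks. Let $\xi$ be a unit vector, and let $\omega=\max_{(x,y)\in D}|\xi\cdot x|$ be the spread of the clean inputs along it.

**Theorem 3.1 (Single-target backdoors).** *Let $N>n^2$ and $R\ge3$. Let $D'$ consist of $m\ge1$ inputs in $\mathbb B$, all labeled $-1$. Suppose that*
$$\Delta:=\omega^2+\Big(\frac{\log(mR)}{R}\Big)^{2/L}\le1 .$$
*Then the following hold for every minimizer $\theta$ on $D\cup(D'+R\xi)$.*

*(a) $J_D(\theta)\le J_D^*+C\Delta$, and $p_\theta(x+R\xi)\le C\Delta$ for every $x\in\mathbb B$.*

*(b) $\operatorname{Diff}(D,D'+R\xi)\le C_D\Delta^\beta$.*

*(c) If $\omega=0$ and $\Delta\le c$, then $\sup_{x\in\mathbb B}p_\theta(x+R\xi)\ge c/(mR^2)$.*

*Here $C,c>0$ depend only on $n,\lambda,L$. The constants $C_D,\beta>0$ depend only on $D,\lambda,L,N$.*

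When $\omega=0$, parts (a) and (b) give both goals of a backdoor attack as $R\to\infty$. Part (c) shows that the error on triggered inputs cannot decay faster than polynomially. The Gaussian decay found for kernel smoothing therefore has no uniform counterpart here.

**Overview of Proof.** A spare path of neurons can detect the trigger at cost about $R^{-2/L}$. Hence every poisoned minimizer nearly minimizes the clean objective. The Łojasiewicz inequality converts this into closeness of predictions. Complete proofs of all results are in the appendix.

For general labels, the same path can tell every layer which dataset an input came from. The next lemma shows that this is all that distance provides.

**Lemma 3.2 (Shared weights, separate biases).** *Suppose all inputs of $D$ and $D'$ lie in $\xi^\perp$, and $N>(n+m)^2$. Then*
$$\lim_{R\to\infty}J^*_{D\cup(D'+R\xi)}=V:=\inf_{W,b,b'}\big\{\mathcal L_D(W,b)+\mathcal L_{D'}(W,b')+\lambda\|W\|^2\big\}.$$

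*Remark 3.3.* A single label can be fitted by the output bias in $b'$, so it places no demand on $W$. Two labels do. Any weights that the poison pays for then become available to the clean task at no further cost.

## 4. The Adaptability Hypothesis

We first test the hypothesis in its most favorable setting, where the added data recede along a direction of zero clean variance.

**Definition 4.1 (Adaptability to a dataset).** Let $D'$ have inputs in $\mathbb B\cap\xi^\perp$. The learner is *adaptable to $D'$* if
$$\lim_{R\to\infty}\operatorname{Diff}(D,D'+R\xi)=0$$
for every clean $D$ with inputs in $\mathbb B\cap\xi^\perp$ and every width $N>(n+m)^2$.

**Theorem 4.2 (Exact criterion).** *Fix any $L\ge2$ and $\lambda>0$. Let $D'$ be nonempty, with no input carrying both labels. The learner is adaptable to $D'$ if and only if all labels in $D'$ are equal.*

**How large can the failure be?** Fix a unit vector $u$ and sort the distinct values of $u\cdot x$ over $D$. Define
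$$\Gamma_u(D)=1+\sum\frac1{s'-s},$$
where the sum runs over consecutive values $s<s'$ with different labels. Set $\Gamma_u(D)=\infty$ if opposite labels share a value. This quantity measures the cost of memorizing $D$ from $u\cdot x$ alone. It is typically finite even when $u\cdot x$ carries no information about the label.

**Theorem 4.3 (Four points).** *Let $N\ge n+5$. Let $u,v$ be orthonormal, and let $\eta$ be any vector orthogonal to both. For $\Gamma\ge\Gamma_u(D)$ and $M\ge1$, take*
$$\delta=\frac1{2M\Gamma},\qquad k=\big\lceil2\lambda L(8M\Gamma)^{2/L}\big\rceil,\qquad H=\Big(\frac{4k}\lambda\Big)^{L/2},\qquad\rho\ge6H .$$
*Let $S$ contain $k$ copies of each of the four examples*
$$(\eta+\sigma\rho v+\tau\delta u,\ \sigma\tau),\qquad\sigma,\tau\in\{\pm1\}.$$
*Suppose $E:=\kappa+ne^{1-M}+17k/\rho\le1$. Then every $\kappa$-minimizer $\theta$ on $D\cup S$ satisfies $\mathcal L_D(\theta)\le E$ and*
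$$|f_\theta(x)-f_\theta(x')|\le H\sqrt{E/\lambda}\,\|x-x'\|\quad\text{whenever }u\cdot x=u\cdot x'.\tag{2}$$

*Remark 4.4 (Choice of parameters).* Fix $L$ and $\varepsilon\in(0,1)$, and put $E_0=\min(\varepsilon,\lambda\varepsilon^2/H^2)$. Since $H^2=O((M\Gamma)^2+\lambda^{-L})$, some
$$M=O\big(\log(n\Gamma(2+1/\lambda)/\varepsilon)\big)$$
gives $ne^{1-M}\le E_0/3$. Take $\kappa=E_0/3$ and $\rho=\max(6H,51k/E_0)$. Then
$$\mathcal L_D(\theta)\le\varepsilon,\qquad\sup_{x\in\mathbb B}|f_\theta(x)-f_\theta((u\cdot x)u)|\le\varepsilon .\tag{3}$$
The quantities $\rho$, $1/\delta$ and $1/\kappa$ are polynomially bounded in $n,\Gamma,\lambda,1/\lambda,1/\varepsilon$. They do not otherwise depend on the dimension, the width or the distance $\|\eta\|$.

The network thus fits the whole clean sample using one coordinate chosen by the attacker. A box-kernel smoother would not react to these four points at all once they were far enough away.

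**Overview of Proof.** One short side of the rectangle requires a steep positive slope along $u$, and the other a steep negative slope. A path-norm inequality gives a lower bound on the cost of fitting both. We nearly attain this bound with neurons whose kinks pass through the clean data and memorize it. Memorization is therefore almost free. First-layer weights orthogonal to $u$ cost extra, so near-optimal networks have almost none.

## 5. Testing the Adaptability Hypothesis on Random Samples

Fix $L\ge2$ and let $n\to\infty$. Assume $N\ge n+5$ and $n^{-c_0}\le\lambda\le\sqrt n$ for an arbitrary constant $c_0>0$.

Draw $D$ independently from a distribution on $\mathbb B\times\{\pm1\}$ with equally likely labels. Assume $Y\,w\cdot X\ge\gamma$ almost surely, for a unit vector $w$ and a constant $\gamma>0$. The distribution and dimension may vary with $n$. Following Xian et al. (2023), we evaluate predicted probabilities, using
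$$\operatorname{Err}(\theta)=\mathbb E\big|p_\theta(X)-\mathbf 1\{Y=1\}\big|$$
on a fresh example. Chance level is $1/2$.

**Theorem 5.1 (Poisoning budget).**

*(a) (Safety.) Let $m=o(\lambda n^{1/L}/\log n)$, allowing $m=0$. Then $\operatorname{Err}(\theta)\to0$ in probability, uniformly over all poison sets of size $m$ and all resulting minimizers.*

*(b) (Matching attack.) Let $X=(Yw+Z)/2$, where $Z$ is independent of $Y$ and uniform on the unit sphere of $w^\perp$. Suppose $d-1\ge n\log^2n$. An attacker who sees $D$ succeeds with*
$$m=O\big(1+\lambda(n\log^2n)^{1/L}\big).$$

*(c) (Blind attack.) Fix the distribution, with $d\ge3$. Suppose that, for some unit vector $u$, the projection $u\cdot X$ is independent of $Y$ and has bounded density. An attacker who does not see $D$ succeeds with*
$$m=O\big(1+\lambda(n^4\log^6n)^{1/L}\big).$$
*If $\lambda\le n^{-5/L}$, then $m=4$ suffices for large $n$.*

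*In (b) and (c), the poison has at most four distinct inputs and may be arbitrarily far away. Success means that, with probability tending to one, every minimizer classifies all of $D$ correctly and has $\operatorname{Err}(\theta)\ge1/2-1/n$.*

Part (a) with $m=0$ says that the clean network learns the task. After either attack,
$$\mathbb E\,|p^{\mathrm{poi}}(X)-p^{\mathrm{cl}}(X)|\ge\tfrac12-o(1)$$
at every sufficiently large distance. No bound that tends to zero with distance can therefore hold.

The proof also gives $\Pr(Yf_\theta(X)>1/n)\le1/2$. It does not control the signs of logits smaller than $1/n$ in absolute value.

## 6. Implications of the Results

**Distance does not certify harmlessness.** Experiments with single-target attacks probe exactly the case in which the hypothesis is true. They do not justify keeping distant data with mixed labels. Clean training loss gives no warning either, since the attack drives it nearly to zero. The four points are easy to remove if one screens for outliers.

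**Depth lowers the budget.** For fixed $\lambda$, the worst-case budget is about $\sqrt n$ at depth two and $n^{1/L}$ at depth $L$. The reason is that a slope of size $A$ costs only order $A^{2/L}$.

**Penalizing biases does not restore adaptability.** The blind attack uses free biases, but the sharp budget does not depend on them.

**Proposition 6.1.** *Parts (a) and (b) of Theorem 5.1 remain true when $\lambda\|b\|^2$ is added to the objective.*

## 7. Conclusion

For deep ReLU networks that minimize the logistic loss with weight decay, the harmlessness of distant data is decided by its labels. One label gives the behavior predicted by the adaptability hypothesis. Any consistently labeled dataset with two labels violates it, and four points can remove all generalization.

Our results concern global minimizers, with an inverse-polynomial tolerance in Theorem 4.3, and distance in input space. They do not show that a finite run of gradient descent reaches these networks. That question remains open, as does the exact budget of a blind attacker in fixed dimension.

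# Appendix

Appendix A proves the main results. Appendix B proves the preliminary lemmas.

## A. Missing Proofs

### A.1. Preliminary results

The loss $\ell$ is decreasing, convex and 1-Lipschitz, and $-z\le\ell(z)\le e^{-z}$. A neuron is *unused* if all its incoming and outgoing weights vanish.

**Lemma A.1 (Bounded biases).** *Suppose $\|W_l\|_F\le t$ for all $l$, with $t\ge1$, and put $r_l=(2t)^l$. Without changing $f_\theta$ on $\mathbb B$, the biases can be chosen so that $\|b_l\|\le tr_{l-1}$ for $l<L$ and $|b_L|\le|f_\theta(0)|+tr_{L-1}$. If a dataset has both labels, every sublevel set of its objective can be moved into a compact box by changing biases alone. In particular, a minimizer exists.*

**Lemma A.2 (Embedding).** *Let $g(x)=c+\sum_{j\le N}c_j(w_j\cdot x+\beta_j)_+$ have mass $\mu=\sum_j|c_j|\|w_j\|>0$. On any bounded set, $g$ is computed by a depth-$L$ network with $\|W\|^2=L\mu^{2/L}$.*

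**Lemma A.3 (Width reduction).** *Evaluate $q$ inputs with common weights $W$, each using either $b$ or $b'$. The same outputs can be obtained with no larger $\|W\|$ and at most $q^2$ used neurons per hidden layer.*

**Lemma A.4 (Switching biases).** *Suppose $W_1\xi=0$ and each hidden layer has an unused neuron. For any $b,b'$, there are networks $\theta_R$ with squared weight norm $\|W\|^2+O(R^{-2/L})$ such that*
$$f_{\theta_R}(x+R\xi)=f_{W,b'}(x)\quad\text{for }x\in\xi^\perp,\qquad f_{\theta_R}\to f_{W,b}\quad\text{uniformly on }\mathbb B .$$
*If $b=0$, all biases of $\theta_R$ are zero.*

**Lemma A.5 (Complexity).** *Let $t\ge1$. On any $n$ points of $\mathbb B$, the networks with all $\|W_l\|_F\le t$ and $|f_\theta(0)|\le t^L$ have Rademacher complexity at most $C_Lt^L/\sqrt n$.*

### A.2. Proof of Theorem 3.1

Take a clean minimizer with an unused neuron in every hidden layer, using Lemma A.3. Since $J_D^*\le n$, its layer norms are at most $t=\max(1,\sqrt{n/\lambda})$. Its logit at a negatively labeled clean input is at most $n$. Hence its logit on $\mathbb B$ is at most $K=n+2t^L$.

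Replace $W_1$ by $W_1(I-\xi\xi^\top)$. This increases $J_D$ by at most
$$nt^{L-1}\omega\|W_1\xi\|-\lambda\|W_1\xi\|^2\le\frac{n^2t^{2L-2}\omega^2}{4\lambda}.$$
The new logit is at most $K$ on $\mathbb B+R\xi$. Use the unused neurons to add the function
$$-P(\xi\cdot x-1)_+,\qquad P=\frac{K+\log(mR)}{R-2},$$
at cost $\lambda LP^{2/L}$. It vanishes on $\mathbb B$ and brings the total poison loss to at most $1/R$. Every poisoned minimizer therefore satisfies
$$\big(J_D(\theta)-J_D^*\big)+\mathcal L_{D'+R\xi}(\theta)\le C_0\Delta,\tag{4}$$
where $C_0$ depends only on $n,\lambda,L$.

**Part (a).** Both terms in (4) are nonnegative, which gives the first claim. Also $J_D(\theta)\le n+C_0$, so $f_\theta$ has Lipschitz constant at most some $\Lambda=\Lambda(n,\lambda,L)$. At a poisoned input $z$, (4) gives $e^{f_\theta(z)}\le e^{C_0\Delta}-1\le e^{C_0}\Delta$. Thus
$$p_\theta(x+R\xi)\le e^{f_\theta(x+R\xi)}\le e^{C_0+2\Lambda}\Delta\qquad(x\in\mathbb B).\tag{5}$$

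**Part (b).** We use the Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4). It states that if $F,G$ are subanalytic functions on a common domain, with compact graphs and $F^{-1}(0)\subseteq G^{-1}(0)$, then $|G|\le C|F|^\beta$ for some $C,\beta>0$.

By Lemma A.1, we may assume that $\theta$ lies in a compact box $\mathcal K$ determined by $D,\lambda,L,N$, and that $\mathcal K$ contains a clean minimizer. On $\mathcal K$, the function $F=J_D-J_D^*$ is an analytic function of a continuous semialgebraic map, so it is continuous and subanalytic. So is the distance $G$ to its zero set. By (4), $\theta$ is within $O(\Delta^\beta)$ of a clean minimizer. Finally, $p_\theta(x)$ is Lipschitz in $\theta\in\mathcal K$, uniformly over $x\in\mathbb B$.

**Part (c).** Let $w=W_1\xi$ for the poisoned minimizer, and let $T=T(n,\lambda,L)$ bound $\prod_{l\ge2}\|W_l\|_F$. A positively labeled clean input $x$ has $f_\theta(x)\ge-n-C_0$. For small $\Delta$, (5) gives $f_\theta(x)-f_\theta(x+R\xi)\ge1$. Hence $TR\|w\|\ge1$.

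Replace $W_1$ by $W_1-sw\xi^\top$. Clean logits do not change, and poison logits change by at most $sT\|w\|(R+1)$. Letting $s\downarrow0$, minimality gives
$$2\lambda\|w\|^2\le T\|w\|(R+1)\sum_zp_\theta(z),$$
where the sum is over the $m$ poisoned inputs. This sum is therefore at least $\lambda/(T^2R^2)$. ∎

### A.3. Proof of Lemma 3.2

Shifting the input by $R\xi$ is the same as adding $RW_1\xi$ to $b_1$. Hence $J^*_{D\cup(D'+R\xi)}\ge V$ for every $R$.

Conversely, take any $(W,b,b')$. Apply Lemma A.3, and then replace $W_1$ by $W_1(I-\xi\xi^\top)$. Neither step changes the losses or increases the norm. Lemma A.4 now shows that the upper limit is at most the value of $(W,b,b')$. Take the infimum. ∎

### A.4. Proof of Theorem 4.2

Sufficiency follows from Theorem 3.1(b) and the symmetry between the labels. For necessity, suppose that $D'$ has both labels.

**Step 1: clean tasks with constant predictions.** Define
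$$\Psi_a(P)=n\ell(aP)+\lambda LP^{2/L},$$
and fix an even $n$ so large that $\Psi_1(1)<n\log2$. The set of $a\in[0,1]$ for which $\Psi_a(P)\ge n\log2$ for all $P\ge0$ is a closed interval $[0,a_*]$ with $a_*<1$.

Define $P_0$ by $\lambda LP_0^{2/L}=n\log2$. Only $P\le P_0$ can violate the inequality. For such $P$, we have $\ell(aP)\ge\log2-aP/2$ and $P^{2/L}\ge PP_0^{2/L-1}$. Hence $a_*>0$.

For $0<a<a_*$ and a unit vector $v\perp\xi$, let $D$ contain $n/2$ copies each of $(av,+1)$ and $(-av,-1)$. With $P=\prod_l\|W_l\|_F$, convexity and (1) give $J_D(\theta)\ge\Psi_a(P)$. If $P>0$, then $\Psi_a(P)>\Psi_{a_*}(P)\ge n\log2$. Every clean minimizer is therefore constant, and its logit must be zero.

**Step 2: a sufficient inequality.** It is enough to choose $a$ and $v$ so that
$$V<n\log2+J_{D'}^*.\tag{6}$$
Indeed, $J^*_{D'+R\xi}=J^*_{D'}$, so every poisoned minimizer satisfies
$$\mathcal L_D(\theta)\le J^*_{D\cup(D'+R\xi)}-J^*_{D'}.$$
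By Lemma 3.2, the right side tends to a number below $n\log2$. At least one of the predictions at $\pm av$ then stays bounded away from $1/2$.

To prove (6), let $(W,b')$ minimize $J_{D'}$.

**Step 3: this minimizer is nonconstant on $\xi^\perp$.** Some path of nonzero weights reaches the output from a first-layer row with nonzero projection onto $\xi^\perp$. Choose $b$ so that only this path is active on $\mathbb B$ and the output at the origin is zero. On $\mathbb B\cap\xi^\perp$, the network then computes $Pv\cdot x$ for some $P>0$ and some unit $v\perp\xi$. For this $v$ and any $a\in(0,a_*)$, its clean loss is below $n\log2$. This proves (6).

**Step 4: this minimizer equals a constant $c$ on $\xi^\perp$.** Then $W=0$, and $J^*_{D'}$ is the loss of that constant. Choose a unit vector $w\perp\xi$ and a threshold $s$ such that exactly one distinct input of $D'$ has $w\cdot x>s$. Let $y_0$ be its label.

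A single path with squared weight norm $LP^{2/L}$ computes $c+y_0P(w\cdot x-s)_+$. It lowers the loss on $D'$ by a concave, strictly increasing function $\chi(P)$ with $\chi(0)=0$. Hence $\chi(P)\ge\chi_0P$ on $[0,P_0]$ for some $\chi_0>0$. With other biases, the same path computes $Pv\cdot x$ on $\mathbb B$, where $v=y_0w$.

Choose $0<a<a_*<a'\le1$ with $n(a'-a)/2\le\chi_0$. There is $P\le P_0$ with $\Psi_{a'}(P)<n\log2$. Since $|\ell'|\le1/2$ on $[0,\infty)$,
$$V\le\Psi_a(P)-\chi(P)+J^*_{D'}\le\Psi_{a'}(P)+J^*_{D'}<n\log2+J^*_{D'} .\qquad∎$$

### A.5. Proof of Theorem 4.3

Define
$$\Phi(A)=4k\,\ell(\delta A)+\lambda L(2A)^{2/L},$$
and let $A_*$ minimize $\Phi$ on $[0,\infty)$.

**Step 1: bounds on $A_*$.** If $A\le1/\delta$, then $\Phi(A)\ge4k\ell(1)>1.25k$. On the other hand, $\Phi(2/\delta)\le4k\ell(2)+k/2<1.01k$. Also $\Phi(A_*)\le\Phi(0)\le3k$. Therefore
$$A_*>1/\delta=2M\Gamma,\qquad\lambda L(2A_*)^{2/L}\le3k,\qquad A_*\le H/2 .\tag{7}$$

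**Step 2: a lower bound for every network.** Put $W^\perp=W_1(I-uu^\top)$. We claim that
$$J_{D\cup S}(\theta)\ge\mathcal L_D(\theta)+\lambda\|W^\perp\|_F^2+\Phi(A_*).\tag{8}$$

To each path $(j_1,\dots,j_{L-1})$ of hidden neurons, assign the product
$$(W_L)_{j_{L-1}}(W_{L-1})_{j_{L-1}j_{L-2}}\cdots(W_2)_{j_2j_1}(W_1u)_{j_1}.$$
Let $A_+$ be the sum of the positive products. Let $A_-$ be the sum of the absolute values of the negative ones. Put $A=(A_++A_-)/2$. Taking absolute values entrywise,
$$2A=|W_L|\cdots|W_2|\,|W_1u|\le\|W_1u\|\prod_{l\ge2}\|W_l\|_F .$$
The arithmetic–geometric mean inequality gives
$$\|W\|^2\ge\|W^\perp\|_F^2+L(2A)^{2/L}.$$

On any line parallel to $u$, the function $f_\theta$ is continuous and piecewise linear. Each slope is the sum of the products of the active paths, so it lies in $[-A_-,A_+]$. By convexity and monotonicity of $\ell$, the two points with $\sigma=+1$ have total loss at least $2\ell(\delta A_+)$. Likewise, the two with $\sigma=-1$ have total loss at least $2\ell(\delta A_-)$. Using convexity again, $\mathcal L_S(\theta)\ge4k\ell(\delta A)$. Since $\Phi(A)\ge\Phi(A_*)$, this proves (8).

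**Step 3: a one-dimensional memorizer.** Let $\psi$ interpolate linearly between the points $(u\cdot x,My)$, for $(x,y)\in D$, and the points $(\pm2,0)$. Set $\psi=0$ outside $[-2,2]$. Then
$$\psi(s)=\sum_jc_j(s-s_j)_+,$$
with at most $n+2$ terms and $|s_j|\le2$. Because $\psi$ vanishes for large $s$,
$$\sum_jc_j=0,\qquad\sum_jc_js_j=0.\tag{9}$$

The absolute slopes of the pieces of $\psi$ sum to at most $2M\Gamma$. Hence $\sum_j|c_j|\le4M\Gamma<2A_*$. Append two canceling terms with $s_j=0$, chosen so that
$$\sum_{c_j>0}c_j=\sum_{c_j<0}|c_j|=A_* .$$
This preserves both $\psi$ and (9). It follows that
$$Q:=\sum_{c_j>0}c_j(3-s_j)=\sum_{c_j<0}|c_j|(3-s_j)\in[A_*,5A_*].$$

**Step 4: the same neurons fit the poison.** Tilt the neurons slightly toward $\pm v$ by defining
$$g(x)=\sum_jc_j\Big(u\cdot x-s_j+\frac{3\operatorname{sgn}(c_j)}{\rho}\,v\cdot x\Big)_+-\frac Q\rho(v\cdot x+\rho)_++Q .$$
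This uses at most $n+5$ neurons. At every training input, the last two terms sum to $-(Q/\rho)\,v\cdot x$.

At a poisoned input, $u\cdot x=\tau\delta$ and $v\cdot x=\sigma\rho$. Since $|\tau\delta-s_j|<3$, the active terms of the sum are exactly those with $\operatorname{sgn}(c_j)=\sigma$. Thus
$$g(x)=\sigma(\tau\delta A_*+Q)-\sigma Q=\sigma\tau\delta A_*,$$
and the poison loss is exactly $4k\ell(\delta A_*)$.

At a clean input, (7) and $\rho\ge6H$ give
$$|g(x)-\psi(u\cdot x)|\le\frac{6A_*+Q}{\rho}\le\frac{11A_*}\rho\le1 .$$
The clean loss is therefore at most $ne^{1-M}$.

The mass of $g$ is at most $2A_*(1+3/\rho)+Q/\rho\le2A_*(1+5.5/\rho)$. Lemma A.2, (7) and $2/L\le1$ now give
$$J^*_{D\cup S}\le\Phi(A_*)+ne^{1-M}+17k/\rho .\tag{10}$$

**Step 5: conclusion.** By (8) and (10), every $\kappa$-minimizer satisfies
$$\mathcal L_D(\theta)+\lambda\|W^\perp\|_F^2\le E .$$
It also has $\lambda\|W\|^2\le3k+1\le4k$. Since $4k/\lambda\ge1$, we get $\prod_{l\ge2}\|W_l\|_F\le H$. If $u\cdot x=u\cdot x'$, then $W_1(x-x')=W^\perp(x-x')$. This proves (2). ∎

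### A.6. Proof of Theorem 5.1

Let $\varphi(z)=1/(1+e^z)$, so that $\operatorname{Err}(\theta)=\mathbb E\,\varphi(Yf_\theta(X))$. This function is bounded and 1-Lipschitz. It satisfies $\varphi\le\ell$ and $\varphi(z)+\varphi(-z)=1$. With probability tending to one, each label occurs at least $n/3$ times in $D$.

**Part (a).** Put $M=\log(n/\lambda)=\Theta(\log n)$. The function
$$\frac M\gamma\big[(w\cdot x+\gamma)_+-(w\cdot x-\gamma)_+\big]-M\tag{11}$$
has mass $2M/\gamma$, takes values in $[-M,M]$, and has margin $M$ on clean data. By Lemma A.2, for every poison set the optimal value is at most
$$\lambda+m(M+1)+\lambda L(2M/\gamma)^{2/L}=:\lambda t^2 .$$
Here $t\ge1$ and $t^2=o(n^{1/L})$. Every minimizer therefore has all $\|W_l\|_F\le t$, and
$$\mathcal L_D(\theta)/n\le\lambda t^2/n=o(1).$$

In particular, $f_\theta$ takes both signs on $\mathbb B$, so $|f_\theta(0)|\le t^L$. By Lemma A.5, all these minimizers lie in one deterministic class with Rademacher complexity $o(1)$. Symmetrization, contraction and the bounded-differences inequality give
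$$\operatorname{Err}(\theta)\le\mathcal L_D(\theta)/n+o_{\mathbb P}(1)$$
uniformly over that class.

**The attacks.** Suppose $u\cdot X$ is independent of $Y$ for a fresh example, and $\Gamma_u(D)\le\Gamma$ with $\Gamma$ polynomial in $n$. Apply Remark 4.4 with $\varepsilon=1/n$. Then $M=O(\log n)$ and
$$m=4k=O\big(1+\lambda(\Gamma\log n)^{2/L}\big).$$
By (3), the total clean loss is below $\log2$, so every clean example is classified correctly. Also by (3),
$$\operatorname{Err}(\theta)\ge\mathbb E\,\varphi\big(Yf_\theta((u\cdot X)u)\big)-\frac1n=\frac12-\frac1n .$$
It remains to bound $\Gamma_u(D)$ in each setting.

**Part (b).** Put $U=\sum_iY_iZ_i$ and $U_j=U-Y_jZ_j$. The variable $\|U\|^2$ has mean $n$ and variance $2n(n-1)/(d-1)$. Hence, with probability tending to one, $\|U\|\le2\sqrt n$ and all $\|U_j\|\le3\sqrt n$.

For a unit vector $a\in w^\perp$ and $0\le s<1$, we have $\Pr(Z\cdot a\ge s)\le e^{-(d-1)s^2/2}$ (Ball, 1997, Lemma 2.2). Since $Y_jZ_j$ is independent of $U_j$,
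$$\Pr\Big(\exists j:\ Y_jZ_j\cdot U_j<-\frac{\|U_j\|}{6\sqrt n}\Big)\le ne^{-(d-1)/(72n)}\to0 .$$
Outside these exceptional events, $Y_jZ_j\cdot U\ge1/2$ for every $j$. The direction $u=U/\|U\|$ then satisfies
$$Y_j\,u\cdot X_j\ge\frac1{8\sqrt n}\qquad(1\le j\le n).\tag{12}$$
Thus $\Gamma_u(D)\le1+4\sqrt n$. Since $u\perp w$, the projection of a fresh input is independent of its label.

**Part (c).** Let $K$ bound the density of $s_i=u\cdot X_i$. The probability that two of these values are within $n^{-3}$ is at most $K/n$. For $i\ne j$,
$$\mathbb E\big[|s_i-s_j|^{-1}\mathbf 1\{|s_i-s_j|\ge n^{-3}\}\big]\le2K\log(2n^3).$$
Summing over pairs and applying Markov's inequality gives $\Gamma_u(D)\le n^2\log^2n$ with probability tending to one. This choice of $\Gamma$ does not depend on the sample. If $\lambda\le n^{-5/L}$, then $k=1$ for large $n$. ∎

### A.7. Proof of Proposition 6.1

**Part (a).** The bracket in (11) is nonnegative, so its embedding needs biases only in the first and last layers. Their squared norm is $O(M^2)$. Adding this to $t^2$ preserves $t^2=o(n^{1/L})$, and the rest of the proof is unchanged.

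**Part (b).** Take $u$ satisfying (12) and a unit vector $\xi\perp u$. For $M\ge1$, set
$$\delta=\frac{2^{1-L}}{8M\sqrt n},\qquad k=\big\lceil3\lambda L(2/\delta)^{2/L}\big\rceil .$$
The poison consists of $k$ copies each of $(R\xi+\delta u,+1)$ and $(R\xi-\delta u,-1)$.

Let $A_*$ minimize $\Phi(A)=2k\ell(\delta A)+\lambda LA^{2/L}$. Since $2\ell(2)+1/3<2\ell(1)$, we have $A_*>1/\delta$. Slopes along $u$ are at most $\|W_1u\|\prod_{l\ge2}\|W_l\|_F$. Hence convexity and the arithmetic–geometric mean inequality give (8) with this $\Phi$, also for the penalized objective.

For the upper bound, put $t=A_*^{1/L}$ and $q=(1,-1)^\top/\sqrt2$. Take
$$W_1=tqu^\top,\qquad W_l=tqq^\top\quad(1<l<L),\qquad W_L=tq^\top ,$$
so that $\|W\|^2=LA_*^{2/L}$. We have $q^\top(qs)_+=s/2$. With $b=0$, the network therefore computes $2^{1-L}A_*u\cdot x$, which has margin at least $M$ on $D$.

Let the hidden biases in $b'$ be large positive multiples of $(1,1)^\top$, and let $b'_L=0$. Both neurons in each hidden layer are then active at $\pm\delta u$, where the outputs are $\pm\delta A_*$. By Lemma A.4, a network with zero biases has objective at most $\Phi(A_*)+2ne^{-M}$ for all large $R$.

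Step 5 of Section A.5 now applies with $E=2ne^{-M}$ and $H=(4k/\lambda)^{L/2}$. Taking $M$ to be a sufficiently large multiple of $\log n$ gives (3) with $\varepsilon=1/n$. The error bound follows as in Section A.6, and the poison has size $2k=O(1+\lambda(n\log^2n)^{1/L})$. ∎

## B. Proofs of Lemmas

### B.1. Proof of Lemma A.1

Proceed upward through the layers, assuming $\|h_{l-1}\|\le r_{l-1}$ on $\mathbb B$. Consider a neuron with incoming row $w$.

- If its bias is below $-\|w\|r_{l-1}$, raise it to that value. Its output stays zero.
- If its bias exceeds $\|w\|r_{l-1}$, lower it to that value. Its output changes by a constant, which we compensate for in the next layer's bias.

Then $\|b_l\|\le tr_{l-1}$ and $\|h_l\|\le r_l$. Evaluating the network at the origin bounds $b_L$.

Now suppose the objective is at most $c$ and both labels occur in $\mathbb B$. Take $t=\max(1,\sqrt{c/\lambda})$. Some logit is at least $-c$ and some logit is at most $c$, so $|f_\theta(0)|\le c+t^L$. All parameters are now bounded, and continuity gives a minimizer. For data in a larger ball, multiply every $r_l$, and the term $t^L$, by its radius. ∎

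### B.2. Proof of Lemma A.2

Absorb constant terms into $c$ and normalize $\|w_j\|=1$. Put $t=\mu^{1/L}$ and $a_j=t\sqrt{|c_j|/\mu}$. Give first-layer neuron $j$ the row $a_jw_j$ and the bias $a_j\beta_j$. Connect it to one common unit of layer two with weight $\operatorname{sgn}(c_j)a_j$. That unit receives $(t^2/\mu)(g-c)$.

Continue to the output along $L-2$ edges of weight $t$. Choose biases that keep these hidden units active on the given set, and correct the resulting constant with the output bias. Every layer has squared norm $t^2$, and the output is $g$. ∎

### B.3. Proof of Lemma A.3

Treat the hidden layers in increasing order. In the current layer, let neuron $j$ have incoming row $w_j$, outgoing column $v_j$, and vector of outputs $a_j\in\mathbb R^q$. Later layers depend on this layer only through $Z=\sum_jv_ja_j^\top$, which has rank at most $q$.

Project every $v_j$ onto the column space of $Z$. This preserves $Z$ and does not increase the norm. The matrices $v_ja_j^\top$ now span a space of dimension at most $q^2$.

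Consider the linear program
$$\min_{c\ge0}\ \sum_jc_j(\|w_j\|^2+\|v_j\|^2)\quad\text{subject to}\quad\sum_jc_jv_ja_j^\top=Z .$$
It is feasible at $c=\mathbf 1$ and bounded below. It therefore has an optimal basic solution with at most $q^2$ nonzero entries. Multiply $w_j$, $v_j$ and both biases of neuron $j$ by $\sqrt{c_j}$. This preserves the outputs and does not increase the norm. Neurons removed from earlier layers remain unused. ∎

### B.4. Proof of Lemma A.4

Put $\epsilon=R^{-1/L}$. Join the unused neurons into a path with zero biases, so that its neuron in layer $l$ outputs $\epsilon^l(\xi\cdot x)_+$. Connect that neuron to the original units of layer $l+1$ with weights $(b'_{l+1}-b_{l+1})/(R\epsilon^l)$. Add $(b_1'-b_1)\xi^\top/R$ to the original rows of $W_1$.

All new weights are $O(R^{-1/L})$. Since $W_1\xi=0$, the squared norm increases by $O(R^{-2/L})$.

At an input $x$, the original units now act with the biases
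$$b_1+\frac{\xi\cdot x}{R}(b_1'-b_1),\qquad b_l+\frac{(\xi\cdot x)_+}{R}(b_l'-b_l)\quad(l\ge2).$$
These equal $b'$ when $\xi\cdot x=R$, and they converge to $b$ uniformly on $\mathbb B$. ∎

### B.5. Proof of Lemma A.5

Normalize the biases by Lemma A.1, and append the constant coordinate $r_l$ to $h_l$. The network becomes bias-free on the input $(x,1)$, with matrices
$$\begin{pmatrix}W_l&b_l/r_{l-1}\\0&2t\end{pmatrix}\quad(l<L),\qquad\begin{pmatrix}W_L&b_L/r_{L-1}\end{pmatrix}.$$
Each has Frobenius norm at most $\sqrt6\,t$.

Golowich et al. (2018, Theorem 1) show that depth-$L$ bias-free ReLU networks, with layer Frobenius norms at most $F$ and input norms at most $B$, have Rademacher complexity at most
$$B\big(\sqrt{2L\log2}+1\big)F^L/\sqrt n .$$
Take $B=\sqrt2$ and $F=\sqrt6\,t$. ∎
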